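\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\SNR}{\mathit{SNR}}

\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{cor}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]

\begin{document}
\title{On a short proof of the rate distortion Fano inequality
and of upper bounds to sensing capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the generalized Fano inequality
of Aeron, Zhao and Saligrama, which bounds the probability of excess
distortion for an i.i.d.\ signal in terms of its rate distortion function
and the information in the observation. Whenever the estimator fails, we
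replace its output by the output of a test channel. The repaired estimate
has small average distortion, so it must carry much information, while
the repair supplies information only in proportion to the probability of
failure. The argument uses no covering, no typical sets and no duality
for the rate distortion function. It applies to general alphabets and
unbounded distortion measures, and it removes the neighbor counting term
of the original bound. A second choice of test channel gives the finite
length bound for Hamming distortion, on a wider range of distortion
levels. We then deduce that at fixed SNR sensing capacity vanishes with
the sparsity ratio, for both binary and Gaussian sparse signals.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider the number of noisy linear measurements that any algorithm
needs in order to reconstruct a sparse signal. Aeron, Zhao and Saligrama
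\cite{AZS} posed this question for a network of $m$ power limited sensors
that observe an $n$ dimensional signal $\bX$ through
\begin{equation}
\label{eq:model}
\bY=\sqrt{\SNR}\;\bG\bX+\bN ,
\end{equation}
where $\bG$ has rows of unit length and $\bN$ is standard Gaussian noise.
The largest ratio $n/m$ at which distortion $d_0$ can be reliably attained
is the \emph{sensing capacity} $C(d_0)$. They concluded that when the SNR
is held fixed, this ratio tends to zero as the signal becomes sparser.

The main theorem behind that conclusion is an extension of Fano's
inequality \cite[eq.~(2) and Lemma~3.1]{AZS}; see also \cite{ASZ}. For a
signal with i.i.d.\ components and rate distortion function $R_X$, and for
any observation and estimator, it states that
\begin{equation}
\label{eq:azs}
\Pr\Big(\frac1n\sum_{i=1}^n d(X_i,\hat X_i)\ge d_0\Big)\ \ge\
\frac{R_X(d_0)-K(d_0,n)-\frac1n I(\bX;\bY)}{R_X(d_0)}-o(1).
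\end{equation}
The bounded term $K(d_0,n)\ge0$ is the normalized logarithm of the number
of neighbors of a point in an optimal quantizer. The original proof
combines a minimal covering, typical sequences and a count of these
neighbors.

The closest later work is that of Kostina, Polyanskiy and Verd\'u
\cite{KPV}. Under regularity conditions they show that the least mutual
information compatible with excess distortion probability $\epsilon$ is
$(1-\epsilon)nR_X(d_0)+O(\sqrt n)$, and they identify the $\sqrt n$ term.
Under those conditions it is therefore known that (\ref{eq:azs}) holds
with $K=0$ and is then sharp. Theirs is the simplest earlier proof we know
of. It rests on Csisz\'ar's dual characterization of the rate distortion
function \cite{Csiszar}.

Our contribution is a proof that works directly from the definition of
$R_X$. Suppose that the estimator fails with probability $P_e$. On
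failure, let a helper who knows $\bX$ pass it through a nearly optimal
test channel and report the result instead. The repaired estimate has
average distortion at most $d_0+o(1)$, so it carries at least about
$nR_X(d_0)$ bits. Of these, the observation supplies at most $I(\bX;\bY)$,
the announcement of failure supplies at most one, and the helper supplies
at most about $P_e\,nR_X(d_0)$. This balance is inequality (\ref{eq:azs}).
The paper is arranged as follows.

\begin{itemize}
\item[1.] Section \ref{sec:setup} fixes the notation and the signal models.
\item[2.] Section \ref{sec:lb} states the inequality and its two discrete
forms. Its complete proof is in the Appendix, section \ref{app:main}.
\item[3.] Section \ref{sec:cap} derives the upper bounds to sensing
capacity.
\item[4.] Section \ref{sec:compare} compares these with the bounds of
\cite{AZS}, one of which needs a correction.
\end{itemize}
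The achievability bounds of \cite{AZS} and its mutual information
estimates for structured matrices are separate results, and we do not
treat them.

\section{Problem Set-up}
\label{sec:setup}
The signal $\bX=X^n$ has i.i.d.\ components with law $P_X$ on ${\cal X}$.
An observation $\bY$ is any random variable jointly distributed with
$X^n$, and an estimator is a function $\hat X^n=\hat X^n(\bY)$ with values
in $\hat{\cal X}^n$. Any randomness used by the estimator is included in
$\bY$. Both alphabets are standard Borel spaces, and
$d:{\cal X}\times\hat{\cal X}\to[0,\infty)$ is measurable. We write
\[
d_n(x^n,z^n)=\frac1n\sum_{i=1}^n d(x_i,z_i),\qquad
P_e=\Pr\big(d_n(X^n,\hat X^n)>d_0\big).
\]
A lower bound to $P_e$ is also a lower bound to the left side of
(\ref{eq:azs}). Information is measured in bits, $D(\cdot\|\cdot)$ is
relative entropy and $h_2$ is binary entropy.

\subsection{The rate distortion function}
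By definition,
\[
R_X(s)=\inf\{I(X;Z):\ X\sim P_X,\ \ex\, d(X,Z)\le s\}.
\]
This function is nonincreasing. It is convex, because mutual information
is convex in the channel. When $R_X(d_0)<\infty$ we put
\[
K_0=R_X(d_0)-\lim_{s\downarrow d_0}R_X(s).
\]
By convexity, $K_0=0$ whenever $R_X$ is finite at some level below $d_0$.
This covers squared error for every source of finite variance and every
$d_0>0$, as one sees by taking $Z$ to be $X$ plus Gaussian noise. For
finite alphabets $K_0=0$ at every level, since the channels form a compact
set on which information and distortion are continuous.

\subsection{Sensing model and signal sparsity}
In (\ref{eq:model}), $\bG$, $\bX$ and $\bN$ are independent, and the
estimator knows $\bG$. The $m\times n$ matrix $\bG$ may have any
distribution, provided that its rows have unit $\ell_2$ norm. In the
\emph{Gaussian ensemble} the rows are independent and uniform on the unit
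sphere. We define $C(d_0)$ as the supremum of $\limsup n/m_n$ over all
sequences of sizes $m_n$ and estimators for which $P_e\to0$. Following
\cite{AZS}, we use two signal models with sparsity ratio
$0<\alpha\le\frac12$.
\begin{enumerate}
\item \textbf{Discrete case}: $X$ is Bernoulli$(\alpha)$, with Hamming
distortion.
\item \textbf{Continuous case}: $X$ is ${\cal N}(0,1)$ with probability
$\alpha$ and zero otherwise, with squared error and $d_0>0$.
\end{enumerate}
In both cases $\mathrm{Var}(X)\le\alpha$ and $K_0=0$.

\section{Lower bounds to the probability of error}
\label{sec:lb}
The main result is the following.

\begin{lem}
\label{lem:main}
Suppose that $0<R_X(d_0)<\infty$. Then for every observation and every
estimator,
\[
P_e\ \ge\ \frac{R_X(d_0)-K_0-\frac1n I(X^n;\bY)}{R_X(d_0)}-o(1),
\]
where the $o(1)$ term depends only on $n$, $P_X$, $d$ and $d_0$.
\end{lem}
\begin{IEEEproof}
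The proof is in the Appendix, section \ref{app:main}.
\end{IEEEproof}

This is (\ref{eq:azs}) with the constant $K_0$ in place of $K(d_0,n)$. The
only hypothesis is that the fraction is defined. The constant is zero
except possibly at the single level $d_0=\inf\{s:R_X(s)<\infty\}$.

\begin{remark}
At that level the constant cannot always be dropped. Let $X$ be a fair bit
and $\hat{\cal X}=\{0,1,2,\dots\}$. Put $d(x,z)=x+\ind\{x\ne z\}$ for
$z\le1$ and $d(x,z)=x+1/z$ for $z\ge2$. At $d_0=\frac12$ we have
$R_X(d_0)=K_0=1$, and the constant estimate $(n,\dots,n)$ attains
$P_e\to\frac12$ with no observation.
\end{remark}

Under Hamming distortion $R_X(0)=H(X)$, so the case $d_0=0$ gives the
exact recovery bound \cite[Corollary~3.1]{AZS}.

\begin{cor}
If ${\cal X}$ is finite and $H(X)>0$, then
\[
\Pr(\hat X^n\ne X^n)\ \ge\ \frac{H(X)-\frac1nI(X^n;\bY)}{H(X)}-o(1).
\]
\end{cor}

\subsection{Finite length bounds for discrete ${\cal X}$ under Hamming
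distortion}

\begin{lem}
\label{lem:hamming}
Let ${\cal X}=\hat{\cal X}$ have $q\ge2$ elements, let $d$ be Hamming
distortion, and let $0\le d_0<1-1/q$. Then for every $n$,
\[
P_e\ \ge\ \frac{nR_X(d_0)-I(X^n;\bY)-1}
{n\big(\log q-h_2(d_0)-d_0\log(q-1)\big)} .
\]
\end{lem}
\begin{IEEEproof}
The proof is in the Appendix, section \ref{app:hamming}.
\end{IEEEproof}

In \cite[Lemma~3.2]{AZS} this bound has a separate counting proof, and it
is stated for $d_0\le(q-1)\min_xP_X(x)$. Here it follows from the same
inequality as Lemma \ref{lem:main}, with no condition on $P_X$.

\subsection{Comment on the proof technique}
Splitting the information according to an error indicator is Fano's idea
\cite{CT}, and \cite{AZS} uses it too. Substituting a fallback
reconstruction on failure is a standard way to pass from excess distortion
to average distortion \cite{Gallager,PW}. There the fallback is a fixed
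word, which does no harm because the failure probability tends to zero. We
take the output of a test channel as the fallback and account for the
information it carries. This keeps the distortion near $d_0$ for every
value of $P_e$. We have not seen this step in earlier work.

The proof in \cite{KPV} goes through the tilted information. This is a
function $\jmath$ with $\ex\,\jmath(X)=R_X(d_0)$ such that, for some
$\lambda\ge0$,
\[
\ex\,2^{\,\jmath(X)+\lambda(d_0-d(X,z))}\le1
\quad\mbox{for every } z\in\hat{\cal X}.
\]
Once such a function is available, a change of measure and a limit theorem
quickly give the bound. Its existence, however, comes from the optimality
theory of the rate distortion problem on abstract alphabets
\cite{Csiszar}. Our proof has no counterpart of that step, because its key
inequality (\ref{eq:key}) holds for every admissible test channel, optimal
or not. In exchange, we do not obtain the exact $\sqrt n$ term of
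\cite{KPV}.

Another known method is to condition on success \cite{GE,TW}. This changes
the law of the source, so a further argument is needed to return to $P_X$.
The repair leaves the law of the source unchanged.

Finally, the Fano inequalities of \cite{DW,CGZ} have very short proofs,
but they involve the largest prior probability of a distortion ball in
place of $R_X$. For a Bernoulli$(\alpha)$ signal and $d_0=0$ they give the
exponent $\log\frac1{1-\alpha}$ instead of $h_2(\alpha)$. This loses the
factor of order $\log(1/\alpha)$ that makes sensing capacity vanish.

\section{Sensing Capacity: Upper bounds}
\label{sec:cap}

\begin{lem}
\label{lem:cap}
For either signal model and any distribution of $\bG$ with unit rows, if
$R_X(d_0)>0$ then
\[
C(d_0)\le\frac{\frac12\log(1+\alpha\,\SNR)}{R_X(d_0)} .
\]
\end{lem}
\begin{IEEEproof}
Given $\bG$, each $Y_i$ has variance at most $1+\alpha\,\SNR$.
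Differential entropy $h$ is subadditive, and for a given variance it is
largest for the Gaussian law. Hence
\[
I(\bX;\bY,\bG)=I(\bX;\bY|\bG)=h(\bY|\bG)-h(\bN)
\le\frac m2\log(1+\alpha\,\SNR).
\]
If $P_e\to0$, then Lemma \ref{lem:main}, applied to the observation
$(\bY,\bG)$, shows that the left side is at least $nR_X(d_0)-o(n)$.
\end{IEEEproof}

In both models the all zero estimate has average distortion $\alpha$. To
study sparse signals we therefore set $d_0=\theta\alpha$ with $\theta<1$
fixed, and let $\alpha\downarrow0$ at fixed SNR.

\subsection{Discrete $\bX$}
Here $R_X(d_0)=h_2(\alpha)-h_2(d_0)$ for $0\le d_0\le\alpha$
\cite[Theorem~10.3.1]{CT}. Thus
\[
C(\theta\alpha)\le
\frac{\frac12\log(1+\alpha\,\SNR)}{h_2(\alpha)-h_2(\theta\alpha)}
=(1+o(1))\,\frac{\SNR}{2(1-\theta)\ln(1/\alpha)}\ \longrightarrow\ 0 .
\]

\subsection{Continuous $\bX$}
A crude lower bound to $R_X$ suffices. We obtain it by thresholding the
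reconstruction, an idea also used by Chang \cite{Chang}, who gives finer
bounds.

\begin{lem}
\label{lem:cont}
In the continuous case, for $0<\theta<1$,
\[
R_X(\theta\alpha)\ge\alpha\left(\frac{(1-\theta)^2}{12}
\log\frac{(1-\theta)^2}{64\,\alpha}-1\right).
\]
Consequently $C(\theta\alpha)=O(1/\log(1/\alpha))$ as $\alpha\downarrow0$.
\end{lem}
\begin{IEEEproof}
Let $\ex(X-Z)^2\le\theta\alpha$. Put $t=(1-\theta)/4$, $A=\{|Z|>t\}$ and
$p=\Pr(A\,|\,X\ne0)$. Pointwise,
\[
X^2-(X-Z)^2\le X^2\ind_A+2t|X| .
\]
Taking expectations and using the Cauchy--Schwarz inequality gives
$(1-\theta)\alpha\le\alpha\sqrt{3p}+2t\alpha$, so $p\ge(1-\theta)^2/12$.
Also $\ex Z^2\le4\alpha$, so $\Pr(A)\le4\alpha/t^2$. By data processing,
\[
I(X;Z)\ge I(\ind\{X\ne0\};\ind_A)
\ge\alpha\,D\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\Pr(A))\big)
\ge\alpha\Big(p\log\frac1{\Pr(A)}-1\Big).
\]
Substituting the two estimates proves the first claim. The second follows
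from Lemma \ref{lem:cap}.
\end{IEEEproof}

\section{Comparison with existing bounds}
\label{sec:compare}
In the discrete case Lemma \ref{lem:cap} is \cite[Lemma~5.1]{AZS}, which
is stated there for the Gaussian ensemble. In the continuous case
\cite[Lemma~5.2]{AZS} gives, for $d_0\le\alpha/2$, a bound with the
explicit denominator $h_2(\alpha)+\frac\alpha2\log\frac{\alpha}{2d_0}$ in
place of $R_X(d_0)$. Its derivation takes $R_X(s)$ to be
$h_2(\alpha)+\frac\alpha2\log\frac\alpha s$ for $0<s\le\alpha$. That
expression is only an upper bound \cite{Chang}. For instance, it is
positive at $s=\alpha$, where $R_X$ vanishes.

The explicit bound is in fact false. At $d_0=\alpha/2$ it would imply
$C(\alpha/2)\le\SNR/(2\ln(1/\alpha))$, which contradicts the following
lemma for small $\alpha$.

\begin{lem}
\label{lem:counter}
Consider the continuous case with the Gaussian ensemble and a fixed
$\SNR>0$. For all sufficiently small $\alpha$,
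\[
C(\alpha/2)\ge\frac{3\,\SNR}{4(1+\alpha\,\SNR)\ln(1/\alpha)} .
\]
\end{lem}
\begin{IEEEproof}
The proof is in the Appendix, section \ref{app:counter}. No other result
depends on it.
\end{IEEEproof}

Lemmas \ref{lem:cap} and \ref{lem:cont} replace the explicit bound. They
confirm the conclusion that \cite{AZS} draws from it, and Lemma
\ref{lem:counter} shows that the order $1/\log(1/\alpha)$ is exact at
$d_0=\alpha/2$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:main}}
\label{app:main}
Fix a channel $x\mapsto V_x$ from ${\cal X}$ to $\hat{\cal X}$ and a
distribution $Q$ on $\hat{\cal X}$. Put
\[
a(x)=D(V_x\|Q),\qquad b(x)=\int d(x,z)\,V_x(dz),
\]
and suppose that $r=\ex\,a(X)<\infty$ and $\ex\,b(X)\le d_0$. By the law
of large numbers in $L^1$,
\[
\gamma_n=\ex\Big(\frac1n\sum_i a(X_i)-r\Big)^{+}\to0,\qquad
\delta_n=\ex\Big(\frac1n\sum_i b(X_i)-d_0\Big)^{+}\to0 .
\]
Given $(X^n,\bY)$, draw $Z_i\sim V_{X_i}$ independently. Let $F$ be the
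indicator of the failure event $d_n(X^n,\hat X^n)>d_0$, and define the
repaired estimate
\[
W^n=\begin{cases}\hat X^n&\mbox{if }F=0,\\ Z^n&\mbox{if }F=1.\end{cases}
\]
We bound $I(X^n;W^n)$ from both sides.

\paragraph{Lower bound}
Given $(X^n,\bY)$, the expected distortion of $W^n$ is at most $d_0$ if
$F=0$, and it equals $\frac1n\sum_ib(X_i)$ if $F=1$. Hence
$\ex\,d_n(X^n,W^n)\le d_0+\delta_n$. As in Shannon's converse, the
independence of the $X_i$, the definition of $R_X$, and its convexity and
monotonicity give in turn
\begin{equation}
\label{eq:lower}
I(X^n;W^n)\ge\sum_iI(X_i;W_i)\ge\sum_iR_X\big(\ex\,d(X_i,W_i)\big)
\ge nR_X(d_0+\delta_n).
\end{equation}

\paragraph{Upper bound}
By the chain rule and data processing,
\begin{equation}
\label{eq:upper}
I(X^n;W^n)\le I(X^n;\hat X^n,F,W^n)
\le I(X^n;\bY)+1+I(X^n;W^n|\hat X^n,F).
\end{equation}
For the last term, condition on $(\hat X^n,F)$. If $F=0$, then $W^n$ is
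constant and contributes nothing. If $F=1$, the channel from $X^n$ to
$W^n$ is $\prod_iV_{X_i}$, because $(\hat X^n,F)$ is a function of
$(X^n,\bY)$. The mutual information across a channel is at most its mean
divergence from any fixed output law, and
$D(\prod_iV_{X_i}\|Q^n)=\sum_ia(X_i)$. Averaging over $(\hat X^n,F)$, we
get
\begin{equation}
\label{eq:cost}
I(X^n;W^n|\hat X^n,F)\le\ex\Big[F\sum_ia(X_i)\Big]\le n(P_e\,r+\gamma_n).
\end{equation}
Together, (\ref{eq:lower})--(\ref{eq:cost}) show that for every $n$,
\begin{equation}
\label{eq:key}
R_X(d_0+\delta_n)\ \le\ \frac{I(X^n;\bY)+1}{n}+P_e\,r+\gamma_n .
\end{equation}

\paragraph{Passing to the limit}
Given $\eta>0$, the definition of $R_X$ provides a channel $V$ with
$\ex\,d(X,Z)\le d_0$ and $I(X;Z)\le R_X(d_0)+\eta$. Let $Q$ be the law of
$Z$, so that $r=I(X;Z)$. Then (\ref{eq:key}) gives
\[
P_e\,R_X(d_0)+\frac1nI(X^n;\bY)\ \ge\
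R_X(d_0+\delta_n)-\gamma_n-\frac1n-\eta\ \ge\ R_X(d_0)-K_0-2\eta
\]
for all $n\ge n_0(\eta)$. The threshold $n_0(\eta)$ does not depend on the
observation or the estimator, since $\gamma_n$ and $\delta_n$ do not. As
$\eta$ is arbitrary, dividing by $R_X(d_0)$ proves the lemma.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:hamming}}
\label{app:hamming}
In (\ref{eq:key}), let $Q$ be uniform, and let $V_x$ put mass $1-d_0$ on
$x$ and mass $d_0/(q-1)$ on each other letter. For every $x$ we then have
$b(x)=d_0$ and
\[
a(x)=r=\log q-h_2(d_0)-d_0\log(q-1),
\]
which is positive because $V_x\ne Q$. So $\gamma_n=\delta_n=0$, and
(\ref{eq:key}) is the claimed inequality. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:counter}}
\label{app:counter}
Let $\rho$ be the claimed lower bound, let $m=\lceil n/\rho\rceil$, and
put $\tau^2=\rho(\alpha+1/\SNR)=3/(4\ln(1/\alpha))$. We threshold the
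matched filter:
\[
\mathbf U=\frac{n}{m\sqrt{\SNR}}\,\bG^T\bY,\qquad
\hat X_j=\phi(U_j),\qquad
\phi(u)=2\,\mathrm{sgn}(u)\,\ind\{|u|>\sqrt2\}.
\]

First fix $\alpha$ and let $n\to\infty$. Condition on a signal sequence
with $\|x^n\|^2/n\to\alpha$, a property that holds almost surely. Then
$(U_1,U_2)$ is a sum of $m$ i.i.d.\ vectors, one for each sensor. A
uniform unit vector $g$ satisfies
\[
\ex\,g_jg_k=\frac{\ind\{j=k\}}{n},\qquad
\ex\,g_jg_k(g^Tx^n)^2=\frac{\ind\{j=k\}\|x^n\|^2+2x_jx_k}{n(n+2)},\qquad
\ex\,g_j^8=O(n^{-4}).
\]
So $(U_1,U_2)$ has mean $(x_1,x_2)$, and its covariance tends to $\tau^2$
times the identity. By rotation invariance and the Cauchy--Schwarz
inequality, each summand has fourth moment $O(n^{-2})$. Lyapunov's central
limit theorem now shows that $(U_1,U_2)$ converges in law to
$(x_1+\tau\xi_1,\,x_2+\tau\xi_2)$, with $\xi_1,\xi_2$ independent standard
normal variables.

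The losses $L_j=(X_j-\hat X_j)^2$ are exchangeable and satisfy
$L_j\le(|X_j|+2)^2$. Since $\phi$ is bounded and has only two
discontinuities, dominated convergence gives $\ex L_1\to\Delta$ and
$\ex L_1L_2\to\Delta^2$, where
\[
\Delta=\ex\big(X-\phi(X+\tau\xi)\big)^2
\]
and $\xi$ is standard normal and independent of $X$. By Chebyshev's
inequality, $d_n(X^n,\hat X^n)\to\Delta$ in probability.

Now let $\alpha\downarrow0$, so that $\tau\to0$. The event $X=0$
contributes at most
$4\Pr(\tau|\xi|>\sqrt2)\le8e^{-1/\tau^2}=8\alpha^{4/3}$ to $\Delta$.
Dominated convergence on the event $X\ne0$ then gives
\[
\frac\Delta\alpha\ \longrightarrow\ \ex\big(\xi-\phi(\xi)\big)^2
=1-\frac{8}{e\sqrt{2\pi}}+4\Pr(|\xi|>\sqrt2)=0.455\ldots<\frac12 .
\]
For small $\alpha$ we therefore have $P_e\to0$ at $d_0=\alpha/2$, while
$n/m\to\rho$. \hfill$\blacksquare$

\end{document}
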